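# Global Convergence of SGD for Hard-Routed Mixtures of Experts at Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze stochastic gradient descent on the logistic loss for a mixture of $E$ shallow ReLU experts with top-1 routing, where the router and both layers of every expert are trained together. The loss is discontinuous in the router weights. We prove that experts of width $\tilde O(n/E)$ fit arbitrary labels on $n$ random inputs, under explicit conditions on the gate and the router's learning rate. When the output and input dimensions agree, this width is necessary up to logarithmic factors.

## 1. Introduction

Sparse mixtures of experts (MoE) separate the size of a model from the cost of evaluating it [17, 6]. A router scores $E$ small networks, and only the best-scoring one processes the input. The design rests on the expectation that capacities add up, so that $E$ experts learn about $E$ times as much data as one.

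For expressive power, this was confirmed by Jelassi et al. [8]. They construct a top-1 MoE that memorizes $n$ random samples with a nearly linear number of parameters, few of which are active on any input. A construction leaves open whether gradient training finds such a network.

Two difficulties separate this question from the convergence theory of dense networks. First, the output jumps whenever an input changes expert, and backpropagation does not see the jump. An arbitrarily small step can therefore increase the loss. Such changes persist late into training in practice [5]. Second, an expert of width about $n/E$ is sized for its own share of the data only. Training may fail if the router sends it too many inputs, either at once or one group after another.

The training guarantees known to us assume structured data, soften or randomize the routing, or stop training the router (Table 1).

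### 1.1. Main Contribution

We prove that capacities do add up under SGD. To our knowledge, this is the first global convergence guarantee for a jointly trained, hard-routed MoE with arbitrary labels, and the first in which the required width decreases as $1/E$. No routing noise, load-balancing loss or capacity limit is used.

The proof is organized around the *traffic* of an expert, meaning the set of all inputs it has received so far. Small traffic bounds the total gradient that the expert passes to the router, whatever the order of the inputs. This bound in turn keeps the traffic small.

### 1.2. Informal statements

The $n$ inputs are uniform on a sphere in $\mathbb R^d$, with $d\ge n^\nu$ for a fixed $\nu>0$. Each carries $q\le n$ arbitrary binary labels. Every expert has width $m$, and all weights follow the LeCun initialization. The output of the selected expert is multiplied by a *gate*, through which the router receives its gradient. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log(n/\varepsilon)$.

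**Theorem 1.1** (Informal Corollary 5.2, case (i)). *Let the gate be a sigmoid bounded away from zero, or a straight-through sigmoid. Let $d^{3/2}E^2\le n$ and $m=\tilde\Omega(n/E)$. With high probability, for every choice of labels, SGD reaches training loss $\varepsilon$. For $q=1$, all weights share one learning rate.*

Two other common gates are covered at a price.

**Theorem 1.2** (Informal Corollary 5.2, case (ii)). *Let the gate be the plain sigmoid or the rescaled softmax gate of the Switch Transformer. Let $dE\le n$ and $\varepsilon\ge n^{-O(1)}$. The same conclusion holds at width $d\,n^{1+o(1)}/E$. It holds at width $n^{1+o(1)}/E$ if the router's learning rate is divided by $d$.*

**Theorem 1.3** (Informal Proposition 6.1). *For $q=d$, width $\Omega(n/(E\log n))$ is necessary to represent all labelings.*

**Width and computation.** For $q=d$, which is the shape of an MoE layer in a transformer, Theorems 1.1 and 1.3 determine the trainable width up to logarithms. The trained MoE reads $\tilde O(nd/E)$ parameters per input. A dense shallow network that fits all labelings needs $\tilde\Omega(nd)$.

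**Changes of routing.** The routing is not frozen in the regime of Theorem 1.1. The first step alone can reroute polynomially many inputs in expectation (Proposition 5.3).

**Scope.** We treat top-1 routing and the logistic loss. The hidden layers are trained, but their features move little. For $q=1$, our total parameter count exceeds that of the construction in [8] by a factor of about $d$.

| Work | Routing | Router training | Data |
|---|---|---|---|
| Jelassi et al. [8] | hard | none (construction) | random labels |
| Chen et al. [3] | top-1 with noise | joint | clusters |
| Li et al. [13] | top-1 with noise | terminated early | linear tasks |
| Liao and Kyrillidis [14] | soft | joint | teacher MoE |
| **This paper** | **hard** | **joint** | **arbitrary labels** |

*Table 1. Settings of selected results on MoE.*

### 1.3. Other Related Work

Chowdhury et al. [4] and Kawata et al. [10] prove that routers learn latent structure in specific data models. Xu, Deng and Zeng [21] study collapse under softmax routing, and Rastegar [16] relates soft and hard objectives.

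Our analysis of a single expert adapts tools from the dense theory. Nguyen [15a] proves convergence by tracking the least singular value of the hidden features. Polaczyk and Cyranka [15c] bound the drift of those features by the time integral of the residual, and close a bootstrap on that integral. We run such a bootstrap with one integral per sample. Since no descent inequality is available, we close it with Novikoff's perceptron argument [18], whose use for the logistic loss follows Ji and Telgarsky [9]. The dyadic decompositions are those of the Rademacher–Menshov inequality. The Hermite argument at initialization adapts [15b].

### 1.4. Organization of this paper

Section 2 defines the model. Sections 3 and 4 contain the deterministic analysis of the experts and the router. Section 5 treats random initialization, Section 6 gives the lower bound, and Section 7 concludes. Deferred proofs are in the appendices.

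## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi$ for the ReLU, and $\varsigma$ for the sigmoid. The logistic loss is $\ell(u)=\log(1+e^{-u})$, and $u_\pm=\max(\pm u,0)$. Any value $\phi'(0)\in[0,1]$ may be used.

The parameters $\theta$ consist of a router $R\in\mathbb R^{E\times d}$ with rows $R_e$, and expert weights $W_e\in\mathbb R^{m\times d}$, $V_e\in\mathbb R^{q\times m}$. On input $x$, the model computes the logits $z=Rx$ and selects the smallest index $e$ maximizing $z_e$. It returns
$$f(x)=\pi\cdot V_e\phi(W_ex).$$
Here $\pi>0$ is the gate. Let $\kappa\in\mathbb R^E$ be the vector that backpropagation uses for $\nabla_z\log\pi$, and let $\mathbf 1_e$ be the $e$-th basis vector. We consider three kinds of gate.

* **Floored gate.** Here $\pi=\psi(z_e)$ and $\kappa=\mathbf 1_e\,\dot\psi(z_e)/\psi(z_e)$, where for a fixed $c_0>0$ and all $z\in\mathbb R$,
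$$c_0\le\psi(z)\le 1/c_0,\qquad (1+|z|)\,|\dot\psi(z)|\le 1/c_0. \tag{1}$$
Examples are $\psi=c+\varsigma$ and $\psi=\max(c,\varsigma)$, with $c>0$ and $\dot\psi=\psi'$. Another is the straight-through gate $\psi\equiv1$, $\dot\psi=\varsigma'$, cf. [2].
* **Sigmoid gate**, cf. [12]. Here $\pi=\varsigma(z_e)$ and $\kappa=(1-\pi)\mathbf 1_e$.
* **Switch gate** [6]. Here $\pi=Ep_e$ and $\kappa=\mathbf 1_e-p$, where $p=\operatorname{softmax}(z)$. We include the factor $E$ so that equal logits give gate one.

For labels $y_{ia}\in\{\pm1\}$, set
$$\mathcal L_i(\theta)=\frac1q\sum_{a=1}^q\ell\big(y_{ia}f_a(x_i)\big),\qquad \mathcal L=\frac1n\sum_{i=1}^n\mathcal L_i.$$
Step $t$ of SGD takes an index $i_t$ and backpropagates $\mathcal L_{i_t}$, holding the selected expert $e_t$ fixed. The learning rates are $\eta/m$ for $W_e$, $q\eta/m$ for $V_e$, and $\chi\eta/m$ for $R$, where $\chi\in[0,1]$. They coincide when $q=\chi=1$.

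**Assumption 2.1.** The inputs are independent and uniform on the sphere of radius $\sqrt d$. The initial weights are independent of each other and of the inputs. Entries of $R$ and $W_e$ are $\mathcal N(0,1/d)$, and entries of $V_e$ are $\mathcal N(0,1/m)$.

**Rescaling.** From now on we replace $x,R,W_e,V_e$ by $x/\sqrt d,\sqrt dR,\sqrt dW_e,\sqrt mV_e$. Then $\|x_i\|=1$ and all initial weights are standard Gaussian. Let $v_{ea}$ be the $a$-th row of $V_e$, and put
$$z_{ie}(t)=\langle R_e(t),x_i\rangle,\qquad h_{ei}(t)=m^{-1/2}\phi(W_e(t)x_i).$$
With $i=i_t$ and $e=e_t$, define
$$u_{ta}=y_{ia}\langle v_{ea}(t),h_{ei}(t)\rangle,\qquad \gamma_{ta}=\eta\pi_t\,|\ell'(\pi_tu_{ta})|.$$
Step $t$ leaves the other experts unchanged and reads
$$v_{ea}(t+1)=v_{ea}(t)+\gamma_{ta}y_{ia}h_{ei}(t), \tag{2}$$
$$W_e(t+1)=W_e(t)+\xi_tx_i^T,\qquad \xi_t=\frac{d}{qm^{3/2}}\sum_a\gamma_{ta}y_{ia}\,v_{ea}(t)\odot\phi'(W_e(t)x_i), \tag{3}$$
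$$R(t+1)=R(t)+\beta_t\kappa_tx_i^T,\qquad \beta_t=\frac{\chi d}{qm}\sum_a\gamma_{ta}u_{ta}. \tag{4}$$
The *traffic* of expert $e$ up to time $N$ is $A_e(N)=\{i_t:t<N,\ e_t=e\}$.

**Standing conventions.** Fix $\nu\in(0,1)$, and let $n$ be sufficiently large in terms of $\nu$ and $c_0$. We assume
$$d\ge n^\nu,\qquad dE\le n,\qquad q\le n,\qquad \Lambda\ge\log(nm),\qquad m\ge\Lambda^Cn/E. \tag{5}$$
The parameter $\Lambda$ collects logarithmic factors. We write $A\lesssim B$ if $A\le\Lambda^KB$ for some $K$ depending only on $\nu$. The exponent $C=C(\nu)$ is chosen last, larger than needed for all the finitely many $K$ that occur. Let $r$ be the least even integer with $r\ge8/\nu$, and set
$$s=2\Lambda^2n/E,\qquad \delta=1/\log n,\qquad \lambda=\Lambda^{-r-1}.$$
Then $s\ge d$. Moreover, any quantity that is $\lesssim s/m$ is smaller than any prescribed power of $1/\Lambda$ once $C$ is large.

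Let $X$ have rows $x_i$, and let $X_A$ be its restriction to the rows in $A$.

**Definition 2.2.** The pair $(X,\theta_0)$ is *regular* if the following hold for all $i,e,a$.

* **(R1)** We have $|z_{ie}(0)|\le3\sqrt{\log n}$, $\|h_{ei}(0)\|\le\Lambda$, $\|v_{ea}(0)\|\le\Lambda\sqrt m$ and $|\langle v_{ea}(0),h_{ei}(0)\rangle|\le\Lambda^2$.
* **(R2)** For every $A\subset[n]$, $\|X_A\|^2\le\Lambda^2(1+|A|/d)$.
* **(R3)** For every $b\in\mathbb R^n$ with at most $s$ nonzero entries, $\|\sum_ib_ih_{ei}(0)\|\ge\lambda\|b\|$.
* **(R4)** The set $F_e=\{i:z_{ie}(0)\ge\max_{e'}z_{ie'}(0)-2\delta\}$ has at most $s/2$ elements.

Regularity does not involve the labels.

## 3. Dynamics of a Single Expert

In this section the router may be thought of as an adversary, which chooses the inputs that the expert sees, their order, and their gates. Each input may then meet the hidden layer at a different moment, so we need a maximal inequality. Its proof is in Appendix A.

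**Lemma 3.1.** *Let $M_\tau=\sum_{t<\tau}\xi_tx_{i_t}^T$ for a finite sequence of vectors $\xi_t\in\mathbb R^m$ and indices $i_t\in A$. Put $c_i=\sum_{t:i_t=i}\|\xi_t\|$. Then*
$$\Big(\sum_{i\in A}\max_\tau\|M_\tau x_i\|^2\Big)^{1/2}\le(\log_2n+3)\,\|X_A\|^2\,\|c\|.$$

The next proposition bounds the total work of an expert by its traffic.

**Proposition 3.2.** *Let $(X,\theta_0)$ be regular, $\eta\le1$ and $\eta N\le \exp(\Lambda)$. Fix $e$ and let $T=\{t<N:e_t=e\}$. Suppose that $|A_e(N)|\le s$ and that $\pi_t\in[1/\Lambda,\Lambda]$ for $t\in T$. Then for every $a$,*
$$\sum_{t\in T}\gamma_{ta}|u_{ta}|\lesssim s,\qquad \max_{t\in T}|u_{ta}|\lesssim\sqrt s,\qquad \eta\sum_{t\in T}\ell(\pi_tu_{ta})\lesssim s. \tag{6}$$

*Proof.* We drop the index $e$ and write $A=A_e(N)$. All sums over $t$ are restricted to $T$. Define
$$b_{ai}(\tau)=\sum_{t<\tau,\ i_t=i}\gamma_{ta},\qquad B(\tau)=\max_a\|b_a(\tau)\|,\qquad \Delta_a(\tau)=v_a(\tau)-v_a(0).$$
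We show by induction on $\tau\le N$ that
$$B(\tau)\le\sqrt m,\qquad \max_a\|\Delta_a(\tau)\|\le\sqrt m. \tag{7}$$
This is trivial for $\tau=0$. Assume it at all earlier times, and abbreviate $B=B(\tau)$ and $b_a=b_a(\tau)$. Since $\gamma_{ta}\le\Lambda$, we have $B\le2\sqrt m$.

*Step 1: drift of the features.* For $t<\tau$ we have $\|v_a(t)\|\le2\Lambda\sqrt m$. By (3),
$$\|\xi_t\|\le\frac{2\Lambda d}{m}\cdot\frac1q\sum_a\gamma_{ta}.$$
Hence Lemma 3.1 applies with $\|c\|\le2\Lambda dB/m$. Also $\|X_A\|^2\lesssim s/d$ by (R2). For $i\in A$, put $\omega_i=\max_{t\le\tau}\|h_i(t)-h_i(0)\|$. As $\phi$ is 1-Lipschitz,
$$\|\omega\|\lesssim\frac{sB}{m^{3/2}}\lesssim\frac sm. \tag{8}$$
In particular $\|\omega\|\le\lambda/2$, and $\|h_i(t)\|\le\Lambda+1$ for $i\in A$ and $t\le\tau$.

*Step 2: lower bound on the displacement.* By (2), the vector $\Delta_a(\tau)$ differs from $\sum_ib_{ai}y_{ia}h_i(0)$ by at most $\sum_ib_{ai}\omega_i\le\|b_a\|\|\omega\|$. So (R3) gives
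$$\|\Delta_a(\tau)\|\ge\tfrac\lambda2\|b_a\|. \tag{9}$$

*Step 3: upper bound on the displacement.* Expanding the square in (2) and summing,
$$\|\Delta_a(\tau)\|^2=\sum_{t<\tau}\Big(2\gamma_{ta}u_{ta}-2\gamma_{ta}y_{i_ta}\langle v_a(0),h_{i_t}(t)\rangle+\gamma_{ta}^2\|h_{i_t}(t)\|^2\Big).$$
We have $\sum_{t<\tau}\gamma_{ta}=\|b_a\|_1\le\sqrt sB$. So the third terms sum to $\lesssim\sqrt sB$. By (R1) and (8), the second terms sum in absolute value to at most
$$2\Lambda^2\sqrt sB+2\Lambda\sqrt m\,B\|\omega\|\lesssim\sqrt sB+\frac smB^2.$$
For the first terms, suppose $u_{ta}>\Lambda^2$. Then $\pi_tu_{ta}\ge\Lambda$, and $|\ell'(u)|\le \exp(-u)$ gives $\gamma_{ta}u_{ta}\le\eta\Lambda \exp(-\Lambda)$. Therefore
$$\sum_{t<\tau}\gamma_{ta}(u_{ta})_+\le\Lambda^2\sqrt sB+\Lambda. \tag{10}$$
Altogether,
$$\|\Delta_a(\tau)\|^2+2\sum_{t<\tau}\gamma_{ta}(u_{ta})_-\lesssim1+\sqrt sB+\frac smB^2. \tag{11}$$

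*Step 4: closing the induction.* Combine (9) and (11) for an index $a$ with $\|b_a\|=B$. For large $C$, the last term of (11) is absorbed by $\lambda^2B^2/8$. This leaves $B^2\lesssim1+\sqrt sB$, so $B\lesssim\sqrt s$. Then (11) gives $\|\Delta_a(\tau)\|\lesssim\sqrt s$ for all $a$, and (7) follows.

The first bound in (6) now follows from (10) and (11) at $\tau=N$. The second follows from
$$|u_{ta}|\le\Lambda^2+\Lambda\sqrt m\,\|\omega\|+(\Lambda+1)\|\Delta_a(t)\|$$
and the first inequality in (8). For the third, $\ell(u)\le2|\ell'(u)|(1+u_-)$ implies
$$\eta\,\ell(\pi_tu_{ta})\le2\Lambda\gamma_{ta}+2\gamma_{ta}(u_{ta})_-.$$
Summing over $t\in T$ finishes the proof. ∎

## 4. Dynamics of the Router

Under the hypotheses of Proposition 3.2, equations (4) and (6) give
$$\sum_{t<N,\ e_t=e}|\beta_t|\lesssim\frac{\chi ds}m,\qquad \max_{t<N,\ e_t=e}|\beta_t|\lesssim\frac{\eta d\sqrt s}m. \tag{12}$$
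For $\chi=1$ and nearly minimal width, this allows a router row to travel a path of length almost $d$. Its initial norm is only about $\sqrt d$, so the length bound alone does not control the routing.

We use two further facts. For a floored gate, the *square* of the displacement is bounded by the sum in (12), because inputs with large logits pass little gradient. Also, a path that stays in a ball of radius well below $\sqrt d$ disturbs few logits over its entire history. The second fact is the following lemma.

**Lemma 4.1.** *Assume (R2). Let $\rho_0=0,\rho_1,\dots,\rho_\tau\in\mathbb R^d$ satisfy*
$$\max_t\|\rho_t\|\le D,\qquad \sum_t\|\rho_{t+1}-\rho_t\|\le P,$$
*where $D^2\le d/\Lambda^9$ and $P\le d$. Then*
$$\#\{i\in[n]:\max_t|\langle\rho_t,x_i\rangle|>\delta\}\lesssim DP.$$

*Proof.* Interpolate the path linearly and parametrize it at constant speed over $[0,1]$. Let $J=\lceil\log_2(2d/\delta)\rceil$, so that $J+1\le2\Lambda$. For a dyadic interval $I$ of level at most $J$, let $\rho_I$ be the increment of the path over $I$.

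Every point of the path is within $\delta/2$ of a sum of such increments, with at most one from each level. So every index being counted satisfies, for some $I$,
$$|\langle\rho_I,x_i\rangle|>\delta',\qquad\text{where }\ \delta'=\frac{\delta}{2(J+1)}\ge\frac1{4\Lambda^2}.$$
Suppose $k$ indices satisfy this for a given $I$. By (R2),
$$k\delta'^2\le\Lambda^2(1+k/d)\|\rho_I\|^2.$$
Since $\Lambda^2\|\rho_I\|^2/d\le4\Lambda^{-7}\le\delta'^2/2$, we get $k\lesssim\|\rho_I\|^2$. On each level, $\sum_I\|\rho_I\|^2\le2D\sum_I\|\rho_I\|\le2DP$. Summing over the levels proves the lemma. ∎

We can now close the loop between the experts and the router.

**Theorem 4.2.** *Assume (5), and let $(X,\theta_0)$ be regular. Let $0<\eta\le\min(1,\sqrt m/d)$ and $\eta N\le \exp(\Lambda)$. Suppose that one of the following holds.*

*(i) The gate is floored and $(\chi d)^{3/2}E^2\le n$.*

*(ii) The gate is the sigmoid or the Switch gate, $\Lambda\ge \exp(8\sqrt{\log n})$, and $m\ge\Lambda^C\chi dn/E$.*

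*Then for all labels and every sequence $i_0,\dots,i_{N-1}$,*
$$\max_e|A_e(N)|\le\frac{2\Lambda^2n}E,\qquad \sum_{t<N}\mathcal L_{i_t}(\theta_t)\le\frac{\Lambda^Cn}\eta. \tag{13}$$

*Proof.* It suffices to show that all traffics have size at most $s$ and all gates lie in $[1/\Lambda,\Lambda]$. Indeed, we can then average the last bound of (6) over $a$ and sum it over $e$. This gives $\eta\sum_t\mathcal L_{i_t}(\theta_t)\lesssim Es\lesssim n$.

In both cases we use the following consequence of the definition of $F_e$. If all logits of $x_i$ are within $\delta$ of their initial values and $x_i$ is routed to $e$, then $i\in F_e$.

*Case (i).* The gates lie in the required range by (1). Suppose inductively that $|A_e(\tau)|\le s$ for all $e$, where $\tau<N$. Then (12) holds with $\tau$ in place of $N$. Since $\eta\le\sqrt m/d$ and $s\le m$, it gives $|\beta_t|\lesssim1$ for $t<\tau$.

Fix $e$ and put $\rho_t=R_e(t)-R_e(0)$. This vector changes only when $e_t=e$. At such a step, writing $i=i_t$,
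$$\rho_{t+1}=\rho_t+\alpha_tx_i,\qquad |\alpha_t|\,(1+|z_{ie}(t)|)\le c_0^{-2}|\beta_t|,$$
by (1) and (4). Together with (R1), this yields
$$\|\rho_{t+1}\|^2-\|\rho_t\|^2=2\alpha_t\big(z_{ie}(t)-z_{ie}(0)\big)+\alpha_t^2\lesssim|\beta_t|.$$
So the radius $D$ and the length $P$ of the path $(\rho_t)_{t\le\tau}$ satisfy
$$D^2\lesssim\frac{\chi ds}m,\qquad P\lesssim\frac{\chi ds}m.$$
For large $C$, Lemma 4.1 applies. The number of inputs whose $e$-th logit has moved by more than $\delta$ at some time $t\le\tau$ is $\lesssim(\chi ds/m)^{3/2}$. Hence it is at most $(\chi d)^{3/2}$.

Let $U$ be the union of these sets of inputs over all $e$. Then $|U|\le E(\chi d)^{3/2}\le n/E$. The steps $0,\dots,\tau$ are routed by $R(0),\dots,R(\tau)$, so $A_e(\tau+1)\subset F_e\cup U$. By (R4), $|A_e(\tau+1)|\le s$, which completes the induction.

*Case (ii).* Suppose inductively that $\|R_e(t)-R_e(0)\|\le\delta$ for all $e$ and all $t<\tau$, where $\tau\le N$. Then $A_e(\tau)\subset F_e$. Moreover, before time $\tau$ all logits have absolute value at most $4\sqrt{\log n}$.

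It follows that sigmoid gates lie in $[1/\Lambda,1]$. All softmax probabilities are at most $\Lambda/E$ and the largest is at least $1/E$, so Switch gates lie in $[1,\Lambda]$. For both gates, $|(\kappa_t)_e|\le\mathbf 1\{e_t=e\}+\Lambda/E$. Thus (12) applies up to time $\tau$ and gives
$$\|R_e(\tau)-R_e(0)\|\le\sum_{t<\tau,\ e_t=e}|\beta_t|+\frac\Lambda E\sum_{t<\tau}|\beta_t|\lesssim\frac{\chi ds}m.$$
For large $C$, the width condition in (ii) makes this at most $\delta$. ∎

**Remark 4.3.** The width condition does not depend on $\eta$ except through the training time $\eta N$. The proof never counts how often an input changes expert. It therefore covers arbitrarily small steps, including trajectories that oscillate along a routing boundary.

## 5. Global Convergence under Random Initialization

It remains to check regularity, which we do in Appendix B.

**Proposition 5.1.** *Under Assumption 2.1 and (5), the pair $(X,\theta_0)$ is regular with probability at least $1-1/n$.*

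**Corollary 5.2.** *Let $\varepsilon\in(0,1)$. For a floored gate, put $\Lambda=3\log(nm/\varepsilon)$. For the other gates, take the larger of this number and $\exp(8\sqrt{\log n})$. Assume Assumption 2.1, (5), and case (i) or (ii) of Theorem 4.2. Let the indices $i_t$ be independent and uniform, and let*
$$0<\eta\le\min(1,\sqrt m/d),\qquad N=\big\lceil\Lambda^Cn/(\eta\varepsilon)\big\rceil.$$
*With probability at least $1-1/n$ over $(X,\theta_0)$, for every choice of labels,*
$$\mathbb E\Big[\frac1N\sum_{t<N}\mathcal L(\theta_t)\Big]\le\varepsilon,$$
*where the expectation is over the indices. In particular, if $\varepsilon=\zeta\log(2)/(nq)$ with $\zeta\in(0,1)$, then with probability at least $1-\zeta$ over the indices, some iterate predicts all $nq$ labels correctly.*

*Proof.* For large $n$ we have $\eta N\le \exp(\Lambda)$, so (13) holds on the event of Proposition 5.1. Since $i_t$ is independent of $\theta_t$, we have $\mathbb E\mathcal L_{i_t}(\theta_t)=\mathbb E\mathcal L(\theta_t)$. This proves the first claim. A single wrong label forces $\mathcal L\ge\log(2)/(nq)$, so the second claim follows from Markov's inequality. ∎

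Case (i) with $\chi=1$ is Theorem 1.1. Case (ii) with $\chi=1$ and $\chi=1/d$ is Theorem 1.2.

The next result, proved in Appendix C, shows that the iterates do cross the discontinuities of the loss.

**Proposition 5.3.** *In case (i) of Corollary 5.2, let $q=\chi=1$, $E\ge2$ and $\psi=1+\varsigma$, with deterministic labels. Let $m=n^{1+o(1)}/E$ and $\eta=\min(1,\sqrt m/d)$. The expected number of inputs whose expert changes in the first step is at least $d^{1/4-o(1)}$.*

## 6. Optimality of the Width

The lower bound is a standard count of sign patterns, as in [1]. We use Warren's theorem [20] in the following form: $M\ge1$ polynomials of degree at most two in $P$ real variables take at most $(50M)^P$ sign patterns in $\{-,0,+\}^M$.

**Proposition 6.1.** *Fix any $n\ge2$ inputs and any positive gate. Suppose that every matrix in $\{\pm1\}^{n\times q}$ equals $(\operatorname{sign}f_a(x_i))_{i,a}$ for some $\theta$. Then, for an absolute constant $c>0$,*
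$$Em(d+q)\ge\frac{c\,nq}{\log(nEmq)}.$$
*In particular, if $q=d$ and $d,E\le n$, then $m=\Omega(n/(E\log n))$.*

*Proof.* There are $P=E(d+md+mq)\le2Em(d+q)$ parameters. The routing and all activation patterns are determined by the signs of at most $nE^2+nEm$ linear forms in $\theta$. Once these signs are fixed, the output signs are those of $nq$ quadratic polynomials, because the gate is positive. Hence
$$2^{nq}\le\big(50(nE^2+nEm)\big)^P(50nq)^P.$$
Taking logarithms proves the first claim. For the second, we may assume $m\le n$, in which case $\log(nEmq)\le4\log n$. ∎

## 7. Conclusions and Future Work

SGD trains a hard-routed mixture to fit arbitrary labels with experts that are wider than their share $n/E$ of the data by only a polylogarithmic factor. For equal input and output dimensions, this is optimal up to logarithms.

Three questions remain open. The first is top-$k$ routing with $k\ge2$, where the selected experts share a residual and (10) no longer holds for each of them separately. The second is the squared loss, where the coefficients of one sample change sign and (9) fails. The third is whether the factor $d$ in Theorem 1.2 is needed when all weights share one learning rate.

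## Appendix A. Proof of Lemma 3.1

Interpolate $M_\tau$ linearly. The resulting path has Frobenius length $\|c\|_1$, and we parametrize it at constant speed over $[0,1]$. Let $J=\lceil\log_2n\rceil$.

The increment over a dyadic interval $I$ has the form $M_I=\Xi_IX_A$. The $l$-th column of $\Xi_I$ sums the portions of the vectors $\xi_t$ with $i_t=l$ that fall in $I$. Over the intervals of one level, the norms of the $l$-th columns sum to at most $c_l$. Hence on each level
$$\sum_I\sum_{i\in A}\|M_Ix_i\|^2=\sum_I\|\Xi_IX_AX_A^T\|_F^2\le\|X_A\|^4\|c\|^2.$$

Every $M_\tau$ is a sum of at most one increment from each of the levels $0,\dots,J$, plus a remainder of norm at most $2^{-J}\|c\|_1$. By the triangle inequality in $\ell_2(A)$, the quantity to be bounded is at most
$$(J+1)\|X_A\|^2\|c\|+\sqrt{|A|}\,2^{-J}\|c\|_1.$$
The last term is at most $\|c\|$, and $\|X_A\|\ge1$ for nonempty $A$. ∎

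## Appendix B. Proof of Proposition 5.1

We show that each property fails with probability $O(n^{-2})$. Below, $C_1,C_2,\dots$ and $c$ are positive absolute constants.

**Property (R1).** The logits are standard Gaussian, and there are at most $n^2$ of them. A union bound gives the first claim. The entries of $V_e(0)$ and of $W_e(0)x_i$ are also standard Gaussian, and there are at most $2n^2m$ of them. They are all bounded by $\Lambda$ except with probability $4n^2m\exp(-\Lambda^2/2)$. This gives the second and third claims. Given $h_{ei}(0)$, the inner product $\langle v_{ea}(0),h_{ei}(0)\rangle$ is Gaussian with variance $\|h_{ei}(0)\|^2$. One more union bound gives the fourth claim.

**Property (R2).** By [19, Theorem 4.6.1], for a fixed $A$,
$$\sqrt d\,\|X_A\|\le C_1\big(\sqrt d+\sqrt{|A|}+t\big)$$
except with probability $2\exp(-t^2)$. Take $t^2=3|A|\log n$, and sum over the at most $n^k$ sets of each size $k\ge1$.

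**Property (R3).** Except with probability $2n^2\exp(-\sqrt d/2)$, we have $|\langle x_i,x_l\rangle|\le d^{-1/4}$ for all $i\ne l$. Fix such inputs. Since $nd^{-r/4}\le1/n$, Gershgorin's theorem places the spectrum of $(\langle x_i,x_l\rangle^r)_{i,l}$ in $[1/2,2]$.

Let $H_r$ be the normalized Hermite polynomial of degree $r$, and let $\mu_r$ be the corresponding Hermite coefficient of $\phi$. It is nonzero because $r$ is even. For a unit vector $b$ and $w\sim\mathcal N(0,I_d)$, put
$$G=\sum_ib_i\phi(\langle w,x_i\rangle),\qquad Q=\sum_ib_iH_r(\langle w,x_i\rangle).$$
Then
$$\mathbb EQ^2=\sum_{i,l}b_ib_l\langle x_i,x_l\rangle^r\in[1/2,2],\qquad \mathbb E[GQ]=\mu_r\,\mathbb EQ^2.$$
Gaussian hypercontractivity [7] states that $\|Q\|_{L^p}\le(p-1)^{r/2}\|Q\|_{L^2}$ for $p\ge2$. Taking $p=\Lambda^2/4$ gives $\mathbb P(|Q|>\Lambda^r)\le \exp(-c\Lambda^2)$.

Let $Y=\phi(Xw)\mathbf 1\{\|Xw\|_\infty\le\Lambda\}$. Split $\mathbb E|GQ|$ according to whether both $|Q|\le\Lambda^r$ and $\|Xw\|_\infty\le\Lambda$ hold. By Hölder's inequality,
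$$\frac{|\mu_r|}2\le\Lambda^r\,\mathbb E|\langle b,Y\rangle|+\|G\|_{L^4}\|Q\|_{L^4}\big(3n\exp(-c\Lambda^2)\big)^{1/2}.$$
Since $\|G\|_{L^4}\le2\sqrt n$, the last term tends to zero. So for every unit vector $b$,
$$\mathbb E|\langle b,Y\rangle|\ge\frac{|\mu_r|}{4\Lambda^r}\ge2\lambda. \tag{14}$$

Let $Y_1,\dots,Y_m$ be the copies of $Y$ given by the rows of $W_e(0)$, and define
$$Z=\sup_{\|b\|_1\le\sqrt s}\Big(\mathbb E|\langle b,Y\rangle|-\frac1m\sum_j|\langle b,Y_j\rangle|\Big).$$
Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle [11] give
$$\mathbb EZ\le2\sqrt s\;\mathbb E\Big\|\frac1m\sum_j\epsilon_jY_j\Big\|_\infty\le2\Lambda\sqrt{\frac{2s\log(2n)}m}.$$
Changing one $Y_j$ changes $Z$ by at most $\Lambda\sqrt s/m$. By the bounded differences inequality, $Z\le\mathbb EZ+\Lambda^2\sqrt{s/m}$ except with probability $\exp(-2\Lambda^2)$. For large $C$, this bound is at most $\lambda$. We take a union bound over $e$.

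On the event used for (R1), no $Y_j$ is truncated. An $s$-sparse unit vector $b$ has $\|b\|_1\le\sqrt s$. So by (14),
$$\Big\|\sum_ib_ih_{ei}(0)\Big\|=\Big(\frac1m\sum_j\langle b,Y_j\rangle^2\Big)^{1/2}\ge\frac1m\sum_j|\langle b,Y_j\rangle|\ge\lambda.$$

**Property (R4).** If $E\le\Lambda^2$, then $s/2\ge n$ and there is nothing to prove. Otherwise let $\bar\Phi$ be the standard Gaussian tail, and define $\tau$ by $\bar\Phi(\tau)=3\log(n)/E$. Then $0<\tau\le\sqrt{2\log n}$.

Given $x_i$, its logits are independent standard Gaussians. Their maximum exceeds $\tau$ except with probability $n^{-3}$. So, except with probability $n^{-2}$, every $i\in F_e$ satisfies $z_{ie}(0)>\tau-2\delta$.

Write $x_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. Put $\tilde z_{ie}=\langle g_i,R_e(0)\rangle/\|R_e(0)\|$. For fixed $e$, these are independent standard Gaussians, and
$$\tilde z_{ie}=z_{ie}(0)\,\|g_i\|/\|R_e(0)\|.$$
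Concentration of the norms and (R1) give $|\tilde z_{ie}-z_{ie}(0)|\le C_2\log(n)/\sqrt d\le\delta$ for all $i,e$, except with probability $O(n^{-2})$. Thus
$$|F_e|\le\#\{i:\tilde z_{ie}>\tau-3\delta\}.$$
The Gaussian hazard rate at $t$ is at most $1+|t|$, so $\bar\Phi(\tau-3\delta)\le2\bar\Phi(\tau)$. The count on the right is therefore binomial with mean at most $6n\log(n)/E$. By Chernoff's bound and $E\le n$, it is at most $C_3n\log(n)/E\le s/2$ except with probability $n^{-3}$. A union bound over $e$ finishes the proof. ∎

## Appendix C. Proof of Proposition 5.3

By symmetry we may assume $i_0=1$. Write $e=e_0$ and fix $i\ne1$. With probability bounded below by a positive constant, the following three events hold together:

* all initial logits of $x_1$ are at most $3\sqrt{\log n}$ in absolute value;
* $\langle x_1,x_i\rangle\in[-2/\sqrt d,-1/\sqrt d]$;
* $u_{01}\in[1,2]$.

Given the inputs and $e$, the third event depends only on the expert weights. On the intersection, (4) shows that the first step lowers $z_{ie}$ by at least
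$$\vartheta=c\exp(-3\sqrt{\log n})\,\eta\sqrt d/m\le1,$$
and leaves the other logits of $x_i$ unchanged.

Condition on the inputs, the expert weights and the logits of $x_1$. The logits of $x_i$ are then independent Gaussians with means $o(1)$ and variances $1-O(1/d)$. With probability at least $1/2$, the maximum $M$ of those with index different from $e$ satisfies $|M|\le\sqrt{2\log E}+2$. In that case the density of $z_{ie}(0)$ on $(M,M+\vartheta)$ is at least $n^{-o(1)}/E$. If $z_{ie}(0)$ lies in this interval, then $x_i$ leaves expert $e$ in the first step.

Summing over $i$, the expected number of rerouted inputs is at least
$$n^{1-o(1)}\vartheta/E=n^{-o(1)}\min\big(\sqrt d,\sqrt{m/d}\big).$$
Finally, $m\ge n/E\ge d^{3/2}$ and $d\ge n^\nu$, so this is at least $d^{1/4-o(1)}$. ∎
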